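# A Sharp Threshold for Orthogonal Sparse Factorization at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal sparse factorization compresses an $m\times n$ matrix into $k\le\min(m,n)$ orthonormal atoms with $s$ coefficients per column. For weight matrices, $n$, $k$ and $s$ are all of the same order. We show that for fixed $n/k\to\alpha>1$ and $s/k\to\theta\in(0,1)$, the problem has a sharp threshold at $2\alpha(1-\theta)=1$.

Below the threshold, one SVD and $k$ null-space computations give a global optimum for every matrix, and sparsity adds no error to the rank-$k$ SVD. An optimal dictionary can then be unrelated to the one that generated the data. Above the threshold, every global optimum approximately recovers a planted dictionary with Bernoulli–Gaussian codes, even under adversarial noise of small constant relative size. On that side it is NP-hard, under randomized reductions, to distinguish zero error from a small constant relative error.

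We also give an explicit error guarantee that holds for every matrix on both sides of the threshold.

## 1 Introduction

Post-training compression often replaces a transformer projection by a truncated SVD of its whitened weights [3]. COMPOT [1] instead uses an orthonormal dictionary and column-sparse codes, and reports better accuracy at equal storage. Its analysis shows that the alternating updates decrease the objective and, under non-degeneracy assumptions, converge to a critical point.

This leaves three questions. Can the global optimum be computed? Does a good fit reveal a union of subspaces in the weights, or would any matrix fit as well? Is there a provable advantage over the SVD?

Recovery algorithms for dictionary learning are mostly analyzed with far more columns than atoms. A weight matrix has only a few columns per atom, and in this regime one comparison governs all three questions. The codes must contain $n(k-s)$ zeros, while a rotation of the dictionary has $k(k-1)/2$ degrees of freedom.

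**First**, if there are no more zeros than degrees of freedom, a direct algorithm finds the global optimum for every matrix. Consequently, the format of [1] can match the error of any SVD of rank at least $n/8+17$ with no more storage, mask included.

**Second**, let $n/k\to\alpha>1$ and $s/k\to\theta\in(0,1)$, and let the zeros exceed the degrees of freedom by any fixed factor. In the Bernoulli–Gaussian model, every sufficiently accurate factorization then approximately recovers the planted dictionary. The tolerated noise level does not depend on the dimension. Below the threshold, there are exact factorizations whose overlap with the planted dictionary tends to zero.

**Third**, at every fixed $(\alpha,\theta)$ above the threshold, the objective has no polynomial-time additive approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The statistical and computational boundaries coincide.

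**Fourth**, a randomized form of the direct algorithm has an explicit error bound above the threshold. For large square matrices at compression ratio $0.2$ and $k/s=2$, its expected error exceeds the global optimum by less than 2% of the energy.

## 2 Related Work

### 2.1 Orthogonal Dictionaries and Forced Zeros

COMPOT builds on the thresholding and Procrustes iteration of Bao, Cai and Ji [2]. The fact that a rotation can create $k(k-1)/2$ zeros is classical, from QR factorization and factor analysis [4]. Our algorithm spreads these zeros evenly over the columns. Bickel, Kur and Nadler [5] study the related fact that single projections of high-dimensional noise can look highly non-Gaussian. Our main contribution is to show that the elementary count is also the exact boundary for recovery and for computation.

### 2.2 Identifiability

For noiseless Bernoulli–Gaussian codes of sufficiently small density, Spielman, Wang and Wright [6] prove uniqueness from $O(k\log k)$ columns. Cohen and Gillis [7] give deterministic noiseless conditions that need $O(k)$ columns at linear sparsity. Both allow general invertible dictionaries. Efficient recovery at linear sparsity is known with polynomially many columns [8].

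Non-rigorous replica calculations predict that parameter counting gives the exact sample size for dictionaries with independent entries [9, 10]. Theorem 3 proves the counterpart of this prediction for orthogonal dictionaries, with noise. We know of no earlier proof of a sharp threshold in this setting. The covering argument is in the spirit of the information-dimension approach of Wu and Verdú [11].

### 2.3 Computational Complexity

Tillmann [12] proves hardness for unconstrained dictionary learning. Bhaskara and Tai [13] give bicriteria algorithms that enlarge both the dictionary and the sparsity. Del Pia and Zhou [14] prove hardness when the orthonormal factor itself must be sparse. These results do not locate a boundary in terms of $n/k$ and $s/k$.

## 3 Method

### 3.1 Problem Setup

Let $W\in\mathbb R^{m\times n}$ be a whitened weight matrix, and let $1\le s\le k\le\min(m,n)$. Unmarked norms are Frobenius or Euclidean. We write $\mathrm{St}(m,k)$ for the $m\times k$ matrices with orthonormal columns. A matrix is *$s$-sparse* if each column has at most $s$ nonzeros. The objective of [1] is

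$$
\mathrm{OPT}(W)=\min\{\|W-DS\|^2:\ D\in \mathrm{St}(m,k),\ S\ \text{is } s\text{-sparse}\}.
$$

For fixed $D$, the best code is $\mathcal H_s(D^\top W)$, where $\mathcal H_s$ keeps the $s$ largest magnitudes in each column. By the Eckart–Young theorem,

$$
\mathrm{OPT}(W)\ge \mathrm{tail}_k(W):=\sum_{i>k}\sigma_i(W)^2 .
$$

### 3.2 Preliminaries: Planted Codes and Random Rotations

A matrix is $\mathrm{BG}(\theta)$ if its entries are independent, each standard Gaussian with probability $\theta$ and zero otherwise. We measure recovery by the overlap

$$
\mathrm{ov}(D,D')=\frac1k\sum_{l=1}^k\max_i\langle d_l,d'_i\rangle^2 .
$$

It equals one exactly when the atoms agree up to order and signs. The abbreviation w.h.p. means with probability tending to one as $k\to\infty$.

For a standard Gaussian $g$ and $p\in[0,1]$, define

$$
\gamma(p)=1-\max_{\mathbb P(B)=p}\mathbb E[g^2\mathbf 1_B],
$$

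and set $\gamma(p)=0$ for $p>1$. This is the limiting fraction of energy lost when a randomly rotated vector keeps its largest fraction $p$ of coordinates.

### 3.3 Cyclic Zero Forcing

**Algorithm 1.** The input is $W,k,s$ and an integer slack $0\le b\le k$.

1. Let $U$ contain the top $k$ left singular vectors of $W$, and set $Y=U^\top W$.
2. Read column indices from the cyclic list $1,\dots,n,1,\dots,n,\dots$. For $i=1,\dots,k$, let $I_i$ consist of the next $\max(k-b-i,0)$ indices.
3. For $i=1,\dots,k$, draw $q_i$ uniformly from the unit vectors orthogonal to $q_1,\dots,q_{i-1}$ and to the columns $y_j$, $j\in I_i$.
4. With $Q=[q_1,\dots,q_k]$, return $D=UQ$ and $S=\mathcal H_s(Q^\top Y)$.

Each $q_i$ is subject to at most $k-1$ linear constraints, so step 3 is well defined. The output satisfies

$$
\|W-DS\|^2=\mathrm{tail}_k(W)+\|Q^\top Y-S\|^2. \tag{1}
$$

## 4 Main Results

All proofs are in the Appendix.

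### 4.1 Exact Optimization

**Theorem 1.** *If $n(k-s)\le k(k-1)/2$, then $\mathrm{OPT}(W)=\mathrm{tail}_k(W)$ for every $W$, and Algorithm 1 with $b=0$ attains this value. Otherwise, $\mathrm{OPT}(W)>\mathrm{tail}_k(W)$ for Lebesgue-almost every $W$.*

The format of [1] uses $16mk+16sn+kn$ bits, including the mask. The two factors of a rank-$r$ SVD use $16r(m+n)$ bits.

**Corollary 2.** *Let $n/8+17\le r\le\min(m,n)$. Under this accounting, and before rounding the entries, every $W$ has an orthogonal sparse factorization with the error of its rank-$r$ SVD and no more storage.*

For large square matrices, this covers every fixed compression ratio below $3/4$.

### 4.2 Recovery

**Theorem 3.** *Let $n/k\to\alpha>1$ and $s/k\to\theta\in(0,1)$. Let $S\in\mathbb R^{k\times n}$ be $\mathrm{BG}(\theta)$, and let $D\in\mathrm{St}(m,k)$.*

*(a) Suppose $2\alpha(1-\theta)>1$. For every $\eta>0$ there is $\varepsilon=\varepsilon(\alpha,\theta,\eta)>0$ such that the following holds w.h.p. For every $W=DS+E$ with $\|E\|\le\varepsilon k$, every $D'\in\mathrm{St}(m,k)$ and every $s$-sparse $S'$,*

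$$
\|W-D'S'\|\le2\varepsilon k\quad\Longrightarrow\quad \mathrm{ov}(D,D')\ge1-\eta .
$$

*In particular, every global minimizer for such a $W$ has overlap at least $1-\eta$.*

*(b) Suppose $2\alpha(1-\theta)<1$. With a suitable slack, Algorithm 1 returns an exact factorization $DS=D'S'$ with $\mathrm{ov}(D,D')=O(\log k/k)$ w.h.p.*

Since $\|DS\|\sim\sqrt{\alpha\theta}\,k$, the noise in (a) is a constant fraction of the signal.

Orthogonality is essential. If $\alpha(1-\theta)<1$, then w.h.p. each row of $S$ has fewer than $k-1$ zeros. Some nontrivial combination of the other rows can then be added to it without enlarging its support, so a general invertible dictionary is not identifiable. For $\theta\ge1/2$, orthogonality therefore at least halves the asymptotic number of columns needed.

### 4.3 Hardness

**Theorem 4.** *Fix rationals $\alpha>1$ and $\theta\in(0,1)$ with $2\alpha(1-\theta)>1$. There is $c=c(\alpha,\theta)>0$ such that, for nonzero rational matrices with $n=\lceil\alpha k\rceil$ and $s=\lfloor\theta k\rfloor$, it is NP-hard under randomized reductions to distinguish*

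$$
\mathrm{OPT}(W)=0\qquad\text{from}\qquad \mathrm{OPT}(W)\ge c\|W\|^2 .
$$

*This holds both for $m=k$ and for $m=n$.*

When $2\alpha(1-\theta)<1$, Theorem 1 solves the same problem for all large $k$. The default choice $k/s=2$ of [1] is on the hard side for every $\alpha>1$.

### 4.4 A Guarantee for Every Matrix

**Theorem 5.** *Let $\delta=(k-1)/(2n)$. There is an absolute constant $C$ such that, for every $W$, Algorithm 1 with $b=\lceil k^{2/3}\rceil$ satisfies*

$$
\mathbb E\|W-DS\|^2\le \mathrm{tail}_k(W)+\Big[\gamma\Big(\frac{s}{k(1-\delta)}\Big)+Ck^{-1/4}\Big]\sum_{i\le k}\sigma_i(W)^2 .
$$

As an illustration, take large square matrices at compression ratio $0.2$ with $k/s=2$, so that $k/n=0.512$. The bracket tends to about $0.019$, compared with $\gamma(1/2)\approx0.071$ for a random rotation.

For an i.i.d. Gaussian matrix, the bound gives a relative squared error of about 11.6%. The SVD at the same storage has error about 18.7%. A substantial advantage over the SVD therefore needs no planted structure.

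## 5 Limitations and Conclusions

For fixed $\alpha>1$ and $\theta\in(0,1)$, the curve $2\alpha(1-\theta)=1$ separates two phases. In one, sparsity is free and the optimum is easy to find. In the other, a sufficiently accurate fit identifies a planted dictionary, and worst-case optimization is hard.

The constants $\varepsilon$ and $c$ are not explicit and may be very small. Theorems 3 and 4 do not cover the critical curve itself. Theorem 3(a) concerns accurate factorizations and gives no efficient way to find one. We do not claim that Theorem 5 is optimal. Corollary 2 compares with the usual two-factor SVD format, not with pivoted low-rank formats. All results concern reconstruction error rather than downstream accuracy.

## A Appendix

### A.1 Analysis of Cyclic Zero Forcing

The sets $I_i$ contain $\binom{k-b}2$ indices in total, and each has fewer than $n$ elements. Hence every column of $Q^\top Y$ has at least

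$$
\Big\lfloor \tbinom{k-b}{2}\big/n\Big\rfloor \tag{2}
$$

forced zeros.

**Proof of Theorem 1.** The first statement follows from (1) and (2) with $b=0$.

For the second, suppose that $W$ has full rank and $\mathrm{OPT}(W)=\mathrm{tail}_k(W)$. Then an optimal $DS$ is a best rank-$k$ approximation. The products $DS$ form a semialgebraic set of dimension at most $mk-k(k+1)/2+sn$. The residual is orthogonal to the row and column spaces of $DS$, so it has $(m-k)(n-k)$ parameters. The total is $mn+k(k-1)/2-n(k-s)$, which is less than $mn$. ∎

**Proof of Corollary 2.** Take $k=r$ and $s=r-z$, where $z=\lfloor r(r-1)/(2n)\rfloor$. Theorem 1 applies, and the storage is $16r(m+n)-n(16z-r)$. Finally,

$$
\frac{r(r-1)}{2n}\ge \frac r{16}+\frac{8r}{n}\ge \frac r{16}+1,
$$

so $16z\ge r$. ∎

**Proof of Theorem 3(b).** For a small constant $c>0$ and large $k$, the slack $b=\lfloor ck\rfloor$ satisfies $\binom{k-b}2\ge n(k-s)$. The factorization is then exact by (1) and (2).

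For $i\le k-b$, the vector $q_i$ is, given its predecessors, uniform on the sphere of a subspace of dimension greater than $b$. Given these first $k-b$ vectors, each remaining one is uniform on the sphere of a $b$-dimensional subspace. Thus $\mathbb P(|\langle d_l,d_i'\rangle|>t)\le2e^{-bt^2/2}$, and a union bound finishes the proof. ∎

**Proof of Theorem 5.** Put $\rho=1-\gamma$. This function is subadditive, and $\rho(h)\le Ch^{3/4}$ by Hölder's inequality. If $s\le2b$, the bracket in the theorem is at least one for large $C$, and there is nothing to prove. Assume $s>2b$.

Fix a nonzero column $y_j$, rescale it to unit norm, and put $x_i=\langle q_i,y_j\rangle$. Let $F=\{i\le k-b: j\notin I_i\}$. We have $x_i=0$ for the other indices $i\le k-b$. Since $\binom{k-b}2\ge\binom k2-kb$ and $k\le n$, bound (2) gives $|F|\le k(1-\delta)+1$. Set

$$
p=\min\Big\{1,\frac{s-2b}{k(1-\delta)+1}\Big\}.
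$$

Let $i\in F$. Given the earlier vectors, $x_i$ is a fixed multiple of $\xi_i$, where $\xi_i/\sqrt d$ is a coordinate of a uniform unit vector in some dimension $d>b$. Mark $i$ if $|\xi_i|$ lies in the top fraction $p$ of its conditional law. The marks are independent Bernoulli$(p)$ variables.

A standard Gaussian can be written as $g=\xi_i\sqrt{\chi_d^2/d}$ with independent factors, so $\mathbb E|g^2-\xi_i^2|\le\sqrt{2/b}$. The marking event maximizes the contribution of $\xi_i^2$ among events of probability $p$. Therefore

$$
\mathbb E[x_i^2\mathbf 1_{\{i\text{ marked}\}}]\ge\big(\rho(p)-\sqrt{2/b}\big)\,\mathbb E x_i^2 .
$$

By Chebyshev's inequality, there are more than $s-b$ marks with probability at most $k/b^2$. Otherwise we can keep all marked coordinates and the last $b$ coordinates. Since $\sum_i x_i^2=1$, hard thresholding retains expected energy at least $\rho(p)-O(k^{-1/3})$.

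Finally, $p$ differs from $\min\{1,s/(k(1-\delta))\}$ by $O(k^{-1/3})$, which changes $\rho$ by $O(k^{-1/4})$. Sum over the columns and use (1). ∎

### A.2 Recovery Analysis

Assume $\alpha>1$ and $2\alpha(1-\theta)>1$. Choose $\alpha_0\in(1,\alpha)$ with $2\alpha_0(1-\theta)>1$. Split $S=[S_0,S_1]$, where $S_0$ has $n_0=\lfloor\alpha_0k\rfloor$ columns. We show that $S_0$ confines all accurate dictionaries to a small list, and that $S_1$ rules out the wrong members of this list.

We use two standard facts.

- There are constants $0<c_0<1<C_0$ such that w.h.p. the $k$ singular values of $S_0$ lie in $[c_0\sqrt k,C_0\sqrt k]$ and $\|S_1\|_{\rm op}\le C_0\sqrt k$. Every fixed moment of $\|S_0\|_{\rm op}/\sqrt k$ is bounded [15, 16].
- For a locally Lipschitz function $F$ of a standard Gaussian vector and $q\ge2$, the Poincaré inequality gives $\mathbb E|F-\mathbb EF|^q\le C_q\,\mathbb E\|\nabla F\|^q$ [17].

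Let $Z$ be the set of zero positions of $S_0$, and let $X_Z$ denote the restriction of a matrix $X$ to $Z$.

**Lemma A.1 (the zeros constrain almost all rotations).** *For every $\beta>0$ there is $\sigma\in(0,1)$ such that w.h.p. the linear map $A\mapsto(AS_0)_Z/\sqrt k$, defined on skew-symmetric $k\times k$ matrices, has at most $\beta k^2$ singular values below $\sigma$.*

**Proof.** We use a leave-one-out resolvent argument.

*Gaussian representation.* Let $\bar\Phi$ be the Gaussian tail function, and choose $t$ with $2\bar\Phi(t)=\theta$. Let $\varphi$ be the odd function that vanishes on $[0,t]$ and satisfies $\bar\Phi(\varphi(x))=\bar\Phi(x)/\theta$ for $x\ge t$. Its derivative on $[t,\infty)$ is continuous and tends to one, so $\varphi$ is Lipschitz. We may write $(S_0)_e=\varphi(g_e)$, where $e$ ranges over matrix positions and the $g_e$ are independent standard Gaussians.

Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[-t,t]$ and satisfies

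$$
p:=\mathbb P(\chi(g)=1)>\frac1{2\alpha_0}.
$$

This is possible because $1-\theta>1/(2\alpha_0)$. Let $M$ be the diagonal operator with entries $M_e=\chi(g_e)$. It is supported on $Z$.

Define $J(A)=AS_0/\sqrt k$ on skew-symmetric matrices, and set

$$
R=(\sigma^2I+J^\top MJ)^{-1},\qquad G=JRJ^\top .
$$

Let $G^e$ be $G$ with $M_e$ replaced by zero, and put $\tau_e=G^e_{ee}$. Permuting rows and columns shows that all $\tau_e$ have the same law. Denote their mean by $\bar\tau$.

*Concentration.* Fix $\sigma$. With $M$ held fixed, every entry of $G^e$ has gradient in $S_0$ of norm at most $C_\sigma(1+\|J\|_{\rm op})^3/\sqrt k$. Also, $\partial\tau_e/\partial M_f=-(G^e_{ef})^2$ for $f\ne e$. The Poincaré inequality gives

$$
\operatorname{Var}\tau_e\le \frac{C_\sigma}k+C\sum_{f\ne e}\mathbb E(G^e_{ef})^4 .
$$

Given $Z$ and $M$, the nonzero entries of $S_0$ are independent standard Gaussians. Changing the signs of rows and columns of $S_0$ preserves this law and conjugates $G^e$ by the corresponding diagonal sign operator. Hence $G^e_{ef}$ has conditional mean zero for $f\ne e$.

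Applying the Poincaré inequality conditionally with $q=6$ yields $\mathbb E(G^e_{ef})^6\le C_\sigma k^{-3}$. By Cauchy–Schwarz,

$$
\sum_{f\ne e}\mathbb E(G^e_{ef})^4
\le\big(\mathbb E\|G^e\|_{\rm op}^2\big)^{1/2}\Big(\sum_{f\ne e}\mathbb E(G^e_{ef})^6\Big)^{1/2}
\le C_\sigma k^{-1/2}.
$$

Thus $\operatorname{Var}\tau_e\to0$.

*Counting degrees of freedom.* The Sherman–Morrison formula gives $G_{ee}=\tau_e/(1+M_e\tau_e)$. Moreover,

$$
\sum_eM_eG_{ee}=\operatorname{tr}(RJ^\top MJ)\le \frac{k(k-1)}2 .
$$

Taking expectations and dividing by $kn_0$, we obtain

$$
p\,\frac{\bar\tau}{1+\bar\tau}\le\frac1{2\alpha_0}+o(1).
$$

Since $p>1/(2\alpha_0)$, the quantity $\limsup\bar\tau$ is bounded by a constant independent of $\sigma$. By the variance bound, w.h.p.

$$
c_0^2\operatorname{tr}R\le\operatorname{tr}G\le\sum_e\tau_e\le Ck^2,
$$

with $C$ independent of $\sigma$. So $J^\top MJ$ has at most $2\sigma^2\operatorname{tr}R\le 2C\sigma^2k^2/c_0^2$ eigenvalues below $\sigma^2$. Replacing $M$ by the indicator of $Z$ can only increase the eigenvalues. Now take $\sigma$ small. ∎

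Fix $\beta$ and the corresponding $\sigma$. Below, $K$ denotes constants that may depend on all fixed parameters, but not on $\varepsilon$ or $k$.

Condition on a zero set $Z$ for which the space $\mathcal E$ of matrices vanishing on $Z$ has dimension $d=sn_0+o(k^2)$. This holds w.h.p. Let $\mathcal G\subset\mathcal E$ consist of the matrices that satisfy the conclusion of Lemma A.1 and have singular values in $[c_0\sqrt k,C_0\sqrt k]$.

**Lemma A.2 (the Gram matrix is spread out).** *For every fixed matrix $\Gamma$ and every $\varepsilon\in(0,1)$,*

$$
\mathbb P\big(S_0\in\mathcal G,\ \|S_0^\top S_0-\Gamma\|\le\varepsilon k^{3/2}\ \big|\ Z\big)\le K^{k^2}\varepsilon^{\,d-\beta k^2}.
$$

**Proof.** For $X\in\mathcal G$, the map $X\mapsto X^\top X/\sqrt k$ has differential

$$
L(\Delta)=(X^\top\Delta+\Delta^\top X)/\sqrt k,\qquad \Delta\in\mathcal E.
$$

Write $\Delta=AX+BX+\Delta_\perp$, where $A$ is skew-symmetric, $B$ is symmetric and $\Delta_\perp X^\top=0$. This decomposition is linear in $\Delta$. The three terms in

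$$
\sqrt k\,L(\Delta)=2X^\top BX+X^\top\Delta_\perp+\Delta_\perp^\top X
$$

are mutually orthogonal, so $\|L(\Delta)\|\ge c_0\|\Delta-AX\|$.

Put $\lambda=c_0\sigma/(2C_0)$, and suppose $\|L(\Delta)\|<\lambda\|\Delta\|$. Then $\|AX\|\ge\|\Delta\|/2$, so $\|A\|\ge\|\Delta\|/(2C_0\sqrt k)$. Since $\Delta_Z=0$,

$$
\|(AX)_Z\|\le\|AX-\Delta\|<\sigma\sqrt k\,\|A\| .
$$

A subspace of such $\Delta$ therefore maps injectively to a subspace of such $A$. By the definition of $\mathcal G$, the map $L$ has at most $\beta k^2$ singular values below $\lambda$.

Now consider $\Psi(X)=(X^\top X/\sqrt k,\ \varepsilon X)$ on $\mathcal E$. Its $d$-dimensional Jacobian on $\mathcal G$ is at least $\lambda^d\varepsilon^{\beta k^2}$. It maps the event $\Omega$ in the lemma into a ball of radius $(1+C_0)\varepsilon k$.

By Cauchy–Binet, the Jacobian is at most the sum of the absolute values of its $d\times d$ minors, and there are at most $K^{k^2}$ of these. Each minor is the Jacobian determinant of a map $\mathbb R^d\to\mathbb R^d$ of degree at most two. By Bézout's theorem, a point has at most $2^d$ nondegenerate preimages under such a map. The area formula gives

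$$
\lambda^d\varepsilon^{\beta k^2}\operatorname{vol}(\Omega)
\le K^{k^2}2^d\operatorname{vol}B_d\big((1+C_0)\varepsilon k\big)
\le K^{k^2}\varepsilon^d,
$$

where $B_d(r)$ is the $d$-dimensional ball of radius $r$, and the last step uses $d\asymp k^2$. The standard Gaussian density is at most one. ∎

Call $V\in\mathrm{St}(2k,k)$ *$\varepsilon$-admissible for $X$* if $VX$ is within distance $\varepsilon k$ of an $s$-sparse matrix.

**Lemma A.3 (a small list).** *For each small fixed $\varepsilon>0$, w.h.p. there is a list $\mathcal L\subset\mathrm{St}(2k,k)$, depending only on $S_0$, with $|\mathcal L|\le K^{k^2}\varepsilon^{-2\beta k^2}$, such that every $V$ that is $\varepsilon$-admissible for $S_0$ lies within $4\varepsilon\sqrt k/c_0$ of $\mathcal L$.*

**Proof.** The $s$-sparse $2k\times n_0$ matrices of norm at most $(C_0+1)k$ have an $\varepsilon k$-net of size at most $K^{k^2}\varepsilon^{-sn_0}$. Say that $X\in\mathcal G$ *reaches* a net point $T$ if $\|VX-T\|\le2\varepsilon k$ for some $V\in\mathrm{St}(2k,k)$.

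If $X$ and $X'$ reach the same point, then $\|VX-V'X'\|\le4\varepsilon k$. Their Gram matrices therefore differ by at most $8C_0\varepsilon k^{3/2}$. By Lemma A.2, the expected number of points reached by $S_0$ is at most

$$
K^{k^2}\varepsilon^{\,d-sn_0-\beta k^2}\le K^{k^2}\varepsilon^{-2\beta k^2}.
$$

After doubling $K$, Markov's inequality shows that this bounds the actual number w.h.p. Also, $S_0\in\mathcal G$ w.h.p.

For each point reached, put one witnessing matrix $V'$ in $\mathcal L$. Any admissible $V$ is a witness for some point, so $\|(V-V')S_0\|\le4\varepsilon k$ for some $V'\in\mathcal L$. The bound on the smallest singular value of $S_0$ finishes the proof. ∎

Let $T_j$ be the supports of the columns of $S_1$. By Hoeffding's inequality, there is $\nu>0$ such that the following hold w.h.p.

- Every support has size $s+o(k)$.
- For all $l\ne l'$, at least $\nu k$ supports contain $l$ but not $l'$.

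Condition on supports with these properties.

**Lemma A.4 (fresh columns reject a wrong dictionary).** *Let $\eta\in(0,1)$ and $\kappa=\nu\eta/6$. If a fixed $V\in\mathrm{St}(2k,k)$ satisfies $\sum_{i,l}V_{il}^4\le(1-\eta)k$, then for $\varepsilon\in(0,1)$ and large $k$ it is $\varepsilon$-admissible for $S_1$ with probability at most $K^{k^2}\varepsilon^{\kappa k^2}$.*

**Proof.** Put $P_{il}=V_{il}^2$. The columns of $P$ sum to one, and its row sums $r_i$ are at most one. Let $x_{ij}=\sum_{l\in T_j}P_{il}$. Since $1-x_{ij}=(1-r_i)+\sum_{l'\notin T_j}P_{il'}$, the second property of the supports gives

$$
\sum_{i,j}x_{ij}(1-x_{ij})
\ge\nu k\sum_i\Big[r_i(1-r_i)+\sum_{l\ne l'}P_{il}P_{il'}\Big]
=\nu k\Big(k-\sum_{i,l}V_{il}^4\Big)\ge\nu\eta k^2 .
$$

Fix candidate supports $T'_j$ of size $s$. Since $\sum_ix_{ij}=|T_j|$,

$$
\sum_ix_{ij}(1-x_{ij})\le2\sum_{i\notin T_j'}x_{ij}+s-|T_j| .
$$

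Consider the linear map from the Gaussian entries of $S_1$ to the entries of $VS_1$ outside the candidate supports. It is a contraction of rank at most $\alpha k^2$. Its squared Frobenius norm is $\sum_j\sum_{i\notin T'_j}x_{ij}\ge2\kappa k^2$ for large $k$. Hence at least $\kappa k^2$ of its singular values are at least $\sqrt{\kappa/\alpha}$.

The volume bound for Gaussian measure now shows that the output has norm at most $\varepsilon k$ with probability at most $K^{k^2}\varepsilon^{\kappa k^2}$. A union bound over at most $2^{2kn}$ choices of supports completes the proof. ∎

**Proposition A.5 (stable identifiability).** *For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that w.h.p. every $V\in\mathrm{St}(2k,k)$ that is $\varepsilon$-admissible for $S$ satisfies*

$$
\sum_l\max_iV_{il}^2\ge(1-2\eta)k .
$$

**Proof.** Take $\kappa$ from Lemma A.4 and set $\beta=\kappa/3$. An admissible $V$ is within $4\varepsilon\sqrt k/c_0$ of some $V'\in\mathcal L$, and this $V'$ is $(1+4C_0/c_0)\varepsilon$-admissible for $S_1$.

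The list is independent of $S_1$. By Lemmas A.3 and A.4, the probability that some member has this admissibility property and also satisfies $\sum V_{il}'^{\,4}\le(1-\eta)k$ is at most

$$
K^{k^2}\varepsilon^{\kappa k^2/3}+o(1).
$$

This tends to zero for a small fixed $\varepsilon$. Thus $\sum_l\max_iV_{il}'^{\,2}\ge\sum_{i,l}V_{il}'^{\,4}>(1-\eta)k$. Passing from $V'$ to $V$ changes the left side by at most $2\sqrt k\,\|V-V'\|$, which is at most $\eta k$ for small $\varepsilon$. ∎

**Proof of Theorem 3(a).** The hypotheses give $\|DS-D'S'\|\le3\varepsilon k$. Extend $D'$ to an orthonormal basis of the span of $D'$ and $D$. Let $V\in\mathrm{St}(2k,k)$ contain the coordinates of $D$ in this basis, padded with zero rows. Then $V$ is $3\varepsilon$-admissible for $S$.

The top block of $V$ is $D'^\top D$. Its bottom block $V_2$ satisfies $\|V_2S\|\le3\varepsilon k$, so $\|V_2\|^2\le9\varepsilon^2k/c_0^2$. Proposition A.5, applied with $\eta/4$, gives $\mathrm{ov}(D,D')\ge1-\eta$ for small $\varepsilon$.

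Finally, w.h.p. every column of $S$ has $s+o(k)$ nonzeros, so $\|S-\mathcal H_s(S)\|=o(k)$. Hence $\sqrt{\mathrm{OPT}(W)}\le\varepsilon k+o(k)$, and the implication covers all global minimizers. ∎

### A.3 Hardness Analysis

We use the following result [18]. There is $\xi\in(0,1)$ such that, given a 3-regular graph on $v$ vertices and an integer $\iota$, it is NP-hard to distinguish independence number at least $\iota$ from independence number at most $\iota-\xi v$.

The reduction encodes the graph in a small block of $W$. A much larger planted block brings the matrix to the required shape. Proposition A.5 prevents a dictionary from mixing the two blocks.

Let $w=5v/2$, and index the coordinates of $\mathbb R^w$ by vertices $i$ and edges $f$. Put $u_i=e_i+\sum_{f\ni i}e_f$. These vectors have norm two. Two distinct ones have inner product one if their vertices are adjacent, and zero otherwise.

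Set $\zeta=\xi/40$. Draw independent variables $x_i\sim\mathrm{BG}(1-\zeta)$ and $y_f\sim N(0,1)$, and define $h\in\mathbb R^w$ by

$$
h_f=y_f,\qquad h_i=x_i-\sum_{f\ni i}y_f .
$$

Then $\langle u_i,h\rangle=x_i$. Let $H$ have $n_1=Lv$ independent columns distributed as $h$, where $L$ is an integer constant.

**Lemma A.6 (few small entries).** *There is $\tau\in(0,1)$ with the following property for all sufficiently large $L$. If the independence number is at most $\iota-\xi v$, then w.h.p. every orthogonal $Q'$ leaves at most $n_1\zeta(\iota-\xi v/2)$ entries of $Q'H$ in $[-\tau,\tau]$.*

**Proof.** Write a unit vector as $q=\sum_ia_iu_i+\sum_fa_fe_f$. This change of basis has operator norm at most $1+\sqrt6<4$, so $\|a\|\ge1/4$. Also,

$$
\langle q,h\rangle=\sum_i a_ix_i+\sum_f a_fy_f .
$$

Let $\omega=1/200$. Suppose first that $a$ still has norm at least $\omega$ after its largest entry is removed. Its coordinates can then be split into two groups, each of squared norm at least $\omega^2$. To see this, isolate the largest entry if it carries a third of $\|a\|^2$, and split greedily otherwise.

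By Markov's inequality, the zero variables carry more than half of a group's squared norm with probability at most $2\zeta$. The two groups are independent. Except with probability $4\zeta^2$, the variable $\langle q,h\rangle$ is therefore conditionally Gaussian with variance at least $\omega^2/2$. So

$$
\mathbb P(|\langle q,h\rangle|\le\tau)\le4\zeta^2+C\tau .
$$

In the remaining case, the largest coefficient has magnitude at least $1/5$, and $q$ is within $1/50$ of the line through some $e_f$ or $u_i$. The same probability is at most $C\tau$ for $e_f$, and at most $\zeta+C\tau$ for $u_i$. Vectors of the last type cannot be orthogonal if their vertices are equal or adjacent. An orthonormal basis thus contains at most $\iota-\xi v$ of them.

Slabs in $\mathbb R^w$ have VC dimension $O(w)$. By the VC uniform convergence theorem [16], w.h.p. all their empirical frequencies are within $C\sqrt{w/n_1}$ of their probabilities. The number of small entries is therefore at most

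$$
n_1\Big[\zeta(\iota-\xi v)+w\big(4\zeta^2+C\tau+CL^{-1/2}\big)\Big].
$$

Here $4w\zeta^2=\zeta\xi v/4$. Choose $\tau$ small and $L$ large. ∎

**Proof of Theorem 4.** Set $k=L^2v$, $n=\lceil\alpha k\rceil$, $s=\lfloor\theta k\rfloor$ and $k_0=k-w$. For large $L$, the limits $\alpha'=\lim(n-n_1)/k_0$ and $\theta'=\lim s/k_0$ satisfy $\alpha'>1$ and $2\alpha'(1-\theta')>1$. Also, $k\le 2k_0$.

Let $S$ be a $k_0\times(n-n_1)$ matrix with law $\mathrm{BG}(\theta')$. Put $z=\max\{0,\lfloor\zeta\iota-k^{2/3}\rfloor\}$. Let $B\in\mathbb R^{k_0\times n_1}$ have independent random signs in its first $s-w+z$ rows and zeros elsewhere. The instance is

$$
W=\begin{pmatrix}\mathcal H_s(S)&B\\0&H\end{pmatrix}\in\mathbb R^{k\times n}.
$$

W.h.p., $\|W\|_{\rm op}\le C\sqrt k$ and $\|S-\mathcal H_s(S)\|=o(k)$.

To obtain rational entries, round the underlying Gaussians to multiples of $1/k$ before forming $W$. This preserves the zeros and the identities $\langle u_i,h\rangle=x_i$. It changes $\sqrt{\mathrm{OPT}(W)}$ by $o(k)$, so it affects neither argument below.

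*Completeness.* Given an independent set of size $\iota$, extend its vectors $u_i/2$ to an orthonormal basis, and use this basis as the rows of $Q'$. By Hoeffding's inequality, w.h.p. every column of $Q'H$ has at least $z$ zeros. Then $(I\oplus Q')W$ is $s$-sparse, so $\mathrm{OPT}(W)=0$.

*Soundness.* Suppose the independence number is at most $\iota-\xi v$. Fix $\eta>0$, and then take $\varepsilon>0$ sufficiently small. Assume that $QW$ is within $\varepsilon k$ of an $s$-sparse matrix for some orthogonal $Q$.

Let $V$ consist of the first $k_0$ columns of $Q$. Proposition A.5, applied after padding with zero rows, gives $\sum_l\max_iV_{il}^2\ge(1-2\eta)k_0$. All but $4\eta k_0$ columns of $V$ thus have an entry whose square exceeds $1/2$, and these entries lie in distinct rows. After a signed permutation of the rows,

$$
\Big\|V-\binom I0\Big\|^2\le20\eta k .
$$

The two off-diagonal blocks of an orthogonal matrix have equal Frobenius norm. Let $Q'$ be the polar factor of the lower right block $Q_{22}$. Then

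$$
\|Q_{22}-Q'\|^2\le\sum_i\big(1-\sigma_i(Q_{22})^2\big)=\|Q_{12}\|^2,
$$

so $\|Q-I\oplus Q'\|^2\le60\eta k$.

It follows that $\binom{B}{Q'H}$ is within $(\varepsilon+C\sqrt\eta)k$ of an $s$-sparse matrix. It therefore has at most $sn_1+(\varepsilon+C\sqrt\eta)^2k^2/\tau^2$ entries of magnitude greater than $\tau$. The block $B$ accounts for $(s-w+z)n_1$ of these. Hence $Q'H$ has at least

$$
zn_1-(\varepsilon+C\sqrt\eta)^2k^2/\tau^2
$$

entries in $[-\tau,\tau]$. Since $vn_1=k^2/L^3$, this contradicts Lemma A.6 when $\eta$ and $\varepsilon$ are small enough. Thus w.h.p. $\mathrm{OPT}(W)\ge\varepsilon^2k^2\ge c\|W\|^2$.

This proves the case $m=k$. For $m=n$, append zero rows to $W$. For any fixed code $S'$, the columns of $WS'^\top$ lie in the span of the first $k$ coordinates, so an optimal Procrustes dictionary can be chosen in that span. The optimum is therefore unchanged. ∎
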